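\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Indices of Short-Term Risk:\\ A Short Proof under a Sharp Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller and Schreiber (2020) state that all risk-averse agents rank short-term investments in It\^o processes that are bounded from below by the same mean-variance indices. We give a short proof, which uses Fatou's lemma in place of It\^o's formula. We assume that the mean and a truncated second moment of the return initially grow at the rates given by its drift and diffusion coefficients. This assumption is absent from the original statement, but it cannot be avoided. The statement is false without it, and on any class that contains the geometric Brownian returns it is equivalent to the conclusion.
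\end{abstract}

\section{Introduction}

We study how risk-averse agents compare risky assets that they will hold for a short time. The main theorem of \citet{HS} says that, when returns evolve continuously, the comparison does not depend on the agent. Risk premia are ordered by the standard deviation, optimal allocations by the variance-to-mean ratio, and optimal certainty equivalents by the Sharpe ratio. In each of these problems, agents are ordered by their Arrow--Pratt coefficients.\footnote{All references to the hypotheses and numbering of \citet{HS} are to the arXiv version.}

We derive all of these assertions from one limit, which is obtained by applying Fatou's lemma twice. We also determine the exact scope of the theorem. As printed, it lacks a hypothesis and is false. We prove it on the largest class of returns that contains the geometric Brownian ones and on which it is true.

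\paragraph{Brief Description of the Model}

An agent has an initial wealth and a twice continuously differentiable utility $u$ with $u'>0>u''$. A return is an It\^o process $g$ that is bounded from below and whose drift and diffusion coefficients have continuous paths, starting at $\mu_0>0$ and $\sigma_0>0$. The agent invests at time zero and collects the return at a time $t$ close to zero. We call the return \emph{regular} if
\[
\E[g_t]=\mu_0t+o(t)\qquad\text{and}\qquad \E\big[\min\{g_t^2,|g_t|\}\big]\le\sigma_0^2t+o(t).
\]

\paragraph{Summary of Results}

Theorem \ref{thm:main} establishes all four parts of the Heller--Schreiber theorem for all agents and all regular returns. Their companion result on accepting or rejecting a gamble follows, on the same class, in a few lines (Corollary \ref{cor:AR}).

Regularity is implied by the two moment limits that \citet{HS} take as known in their sketch of proof. It also holds automatically for the time-homogeneous diffusions with continuous coefficients in their class, such as geometric Brownian and Cox--Ingersoll--Ross returns (Claim \ref{claim:reg}).

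Theorem \ref{thm:sharp} shows that the hypothesis is sharp. If the conclusion holds on a class that contains the geometric Brownian returns, then every member of that class is regular. Without regularity, each of the four parts fails. The proof of Theorem \ref{thm:main} uses neither Claim \ref{claim:reg} nor Theorem \ref{thm:sharp}.

\paragraph{Related Literature and Contribution}

The only earlier proof of the theorem that we know of is the original one \citep[Appendix B.2]{HS}. It applies It\^o's formula to the utility, checks that the stochastic integral is a martingale, and treats the three decision problems in turn with two lemmas on the convergence of roots and of maximizers. At one point it infers the convergence of an expectation from convergence along each path, and this is where a hypothesis is missing. \citet[Theorem 2.1]{BC} carry out the It\^o calculation rigorously, for coefficients that are continuous in mean and for bounded test functions with two bounded derivatives. The utilities considered here need not be bounded, and neither need their second derivatives.

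Our proof does not follow the utility along the path of the return. It uses $u''$ only at the initial wealth, and controls everything else by monotonicity and concavity. This removes It\^o's formula, the martingale verification, the lemma on roots, and the need for three separate analyses. The only stochastic calculus left is one application of the It\^o isometry, which does not involve the agent. We retain two things from \citet{HS}: the normalization of expected utility by $t$, and the standard three-point argument that locates the maximum of a concave function (their Lemma 3), which we give in full.

Quadratic approximation for small risks goes back to \citet{Pratt64} and \citet{Samuelson}, who control the error through higher moments; see also \citet{Ohlson} on short trading intervals. We need no higher moments and no third derivative. The double use of Fatou's lemma is the familiar proof of the generalized dominated convergence theorem \citep[see][]{Pratt60}. The Gaussian limit to which we apply it is a special case of \citet[Theorem 2]{GKPS}; we reprove it by their method of stopping and using the isometry. The acceptance/rejection result is due to \citet{Schreiber}.

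Recently, \citet{Ewald} has derived the Arrow--Pratt risk premium from It\^o's formula, and has shown with two-point gambles that rare large outcomes can invalidate the approximation. \citet[Section 4.5]{HS} make a related observation about processes with jumps. Our counterexample produces the same effect within their continuous model.

\paragraph{Structure}

Section \ref{sec:model} recalls the decision problems. Section \ref{sec:short} introduces the returns and states the results, and Section \ref{sec:conc} concludes. The formal proofs are in Appendix \ref{app}; the entire proof of the main result is Appendix \ref{app:main}.

\section{Model\label{sec:model}}

The model is that of \citet{HS}. An \emph{agent} is a pair $(u,w)$, where $w\in\R$ and $u:\R\to\R$ is twice continuously differentiable with $u'>0$ and $u''<0$. A \emph{gamble} is a random variable that has a positive mean and is negative with positive probability.

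\subsection{Decision Functions}

Four numbers describe how attractive a gamble $g$ is to an agent $(u,w)$. In each case, higher means more attractive.
\begin{enumerate}
\item \emph{Acceptance/rejection}: $f_{AR}=1$ if $\E[u(w+g)]\ge u(w)$, and $f_{AR}=0$ otherwise.
\item \emph{Capital allocation}: $f_{CA}$ is the maximizer of $\E[u(w+\alpha g)]$ over $\alpha\ge0$.
\item \emph{Optimal certainty equivalent}: $f_{CE}$ solves $u(w+f_{CE})=\E[u(w+f_{CA}\,g)]$.
\item \emph{Risk premium}: $f_{RP}\le0$ solves $u(w+\E[g]+f_{RP})=\E[u(w+g)]$.
\end{enumerate}
When there is no maximizer, $f_{CA}=f_{CE}=\infty$. These formulas make sense for any nonzero integrable $g$ that is bounded from below, and we use them in that generality.

\subsection{Risk Aversion}

The Arrow--Pratt coefficient of the agent is $\rho=-u''(w)/u'(w)$. Neither $\rho$ nor the decision functions change if we replace the utility by $x\mapsto(u(w+x)-u(w))/u'(w)$ and the wealth by zero. We therefore assume throughout that
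\begin{equation}
w=0,\qquad u(0)=0,\qquad u'(0)=1,\qquad u''(0)=-\rho.\label{eq:norm}
\end{equation}
We write $D(x)=x-u(x)\ge0$ for the gap between the utility and its tangent at zero.

\section{Short-Term Investments in Continuous Gambles\label{sec:short}}

All limits in $t$ are taken as $t\downarrow0$.

\subsection{Continuous-Time Random Processes}

Let $W$ be a Brownian motion with respect to a given filtration. The class $\Gamma$ of \citet{HS} consists of the processes
\[
g_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s
\]
with the following properties. The coefficients $\mu$ and $\sigma\ge0$ are adapted and have continuous paths, and $\mu_0,\sigma_0$ are positive constants. For every $t$, $\E\int_0^t(|\mu_s|+\sigma_s^2)\,ds<\infty$. Finally, there is a constant $M<0$ such that $g_t\ge M$ for all $t$. The basic examples are the \emph{geometric Brownian returns}
\[
h^{a,b}_t=\exp\big((a-b^2/2)t+bW_t\big)-1\qquad(a,b>0),
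\]
for which $\mu_0=a$ and $\sigma_0=b$.

\begin{defn}
Let $\psi(x)=\min\{x^2,|x|\}$. A process $g\in\Gamma$ is \emph{regular} if
\[
\text{(R1)}\quad\lim\frac{\E[g_t]}{t}=\mu_0
\qquad\text{and}\qquad
\text{(R2)}\quad\limsup\frac{\E[\psi(g_t)]}{t}\le\sigma_0^2 .
\]
The set of regular processes is denoted by $\Gamma_R$.
\end{defn}

\begin{claim}\label{claim:reg}
A process $g\in\Gamma$ is regular in each of the following cases:
\begin{enumerate}
\item $\E[g_t]/t\to\mu_0$ and $\operatorname{Var}[g_t]/t\to\sigma_0^2$.
\item $\E\int_0^t\big(|\mu_s-\mu_0|+(\sigma_s-\sigma_0)^2\big)\,ds=o(t)$.
\item $g$ is a time-homogeneous strong Markov process, and $\mu_t=\bar\mu(g_t)$ and $\sigma_t=\bar\sigma(g_t)$ for continuous functions $\bar\mu,\bar\sigma$ on $\R$.
\end{enumerate}
\end{claim}

In particular, every $h^{a,b}$ is regular. The claim is proved in Appendix \ref{app:claim}.

\subsection{Local Indices and Consistency}

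The standard deviation, variance-to-mean, and inverse Sharpe indices of $g\in\Gamma$ are
\[
Q^l_{SD}(g)=\sigma_0,\qquad Q^l_{VM}(g)=\frac{\sigma_0^2}{\mu_0},\qquad Q^l_{IS}(g)=\frac{\sigma_0}{\mu_0}.
\]
Given a decision function $f$, let $f_g^u(t)$ be its value for the agent $u$ and the gamble $g_t$. For two functions $p,q$ of $t$, write $p\ll q$ if $p(t)<q(t)$ for all small $t>0$ and $q(t)/p(t)$ has a limit other than one.

\begin{defn}
Let $\Gamma'\subseteq\Gamma$. An index $Q$ is \emph{consistent} with $f$ over $\Gamma'$ if, for all agents $u$ and all $g,g'\in\Gamma'$,\footnote{The display in Definition 4 of \citet{HS} has the opposite direction. This is a misprint; we use the direction of their Definition 1 and of their proof.}
\[
Q(g)>Q(g')\iff f_g^u\ll f_{g'}^u .
\]
The coefficient $\rho$ is \emph{consistent} with $f$ over $\Gamma'$ if, for all agents $u,v$ and all $g\in\Gamma'$,
\[
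\rho(u)>\rho(v)\iff f_g^u\ll f_g^v .
\]
\end{defn}

\subsection{Main Result}

Parts 1--4 below are the four assertions of \citet[Theorem 1]{HS}, with $\Gamma_R$ in place of $\Gamma$.

\begin{thm}\label{thm:main}
For every agent and every regular return $g$, the decision functions at $g_t$ satisfy
\begin{equation}
\frac{f_{RP}}{t}\to-\frac{\rho\sigma_0^2}{2},\qquad
f_{CA}\to\frac{\mu_0}{\rho\sigma_0^2},\qquad
\frac{f_{CE}}{t}\to\frac{\mu_0^2}{2\rho\sigma_0^2}.\label{eq:limits}
\end{equation}
Consequently, over $\Gamma_R$:
\begin{enumerate}
\item $Q^l_{SD}$ is consistent with $f_{RP}$.
\item $Q^l_{VM}$ is consistent with $f_{CA}$.
\item $Q^l_{IS}$ is consistent with $f_{CE}$.
\item $\rho$ is consistent with each of $f_{RP}$, $f_{CA}$, and $f_{CE}$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof; the full proof is in Appendix \ref{app:main}]
The variable $g_t/\sqrt t$ is asymptotically normal. On the range of $g$, the gap $D(\alpha x)$ lies between $0$ and a multiple of $\psi(x)$. Applying Fatou's lemma to each of these two inequalities gives
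\begin{equation}
F_t(\alpha_t):=\frac{\E[u(\alpha_tg_t)]}{t}\;\longrightarrow\;F(\alpha):=\alpha\mu_0-\frac{\rho}{2}\alpha^2\sigma_0^2
\qquad\text{whenever }0\le\alpha_t\to\alpha<\infty.\label{eq:key}
\end{equation}
The three limits in \eqref{eq:limits} are $F(1)-\mu_0$, the maximizer of $F$, and the maximum of $F$.
\end{proof}

\begin{rem}
$F(\alpha)$ is exactly the certainty equivalent of $\alpha$ units of a normal gamble with mean $\mu_0$ and variance $\sigma_0^2$, for an agent with constant absolute risk aversion $\rho$. This is why the indices are those of the CARA-normal model.
\end{rem}

\subsection{Weak Consistency for Acceptance/Rejection}

Since $f_{AR}$ takes only two values, the appropriate statement is a weak inequality. The following is Corollary 1 of \citet{HS} for regular returns. They deduce it from \citet{Schreiber}; here it comes from the same limit as the other results.

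\begin{cor}\label{cor:AR}
Let $u,v$ be agents and let $g,g'\in\Gamma_R$. If $\rho(u)\,Q^l_{VM}(g)>\rho(v)\,Q^l_{VM}(g')$, then $(f_{AR})^u_g(t)\le(f_{AR})^v_{g'}(t)$ for all small $t$.
\end{cor}

\begin{proof}
By \eqref{eq:key}, $F_t(1)\to\mu_0(1-\rho Q^l_{VM}/2)$. So $f_{AR}$ is eventually $0$ if $\rho Q^l_{VM}>2$, and eventually $1$ if $\rho Q^l_{VM}<2$. Either the larger of the two products exceeds $2$, or the smaller is below $2$.
\end{proof}

The cases $u=v$ and $g=g'$ are the weak consistency of $Q^l_{VM}$ and of $\rho$, respectively.

\subsection{Continuous Processes That Imitate Jumps}

Our last result shows that Theorem \ref{thm:main} cannot be extended to any further process in $\Gamma$.

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma'\subseteq\Gamma$ contain every $h^{a,b}$. Then parts 1--4 of Theorem \ref{thm:main} all hold over $\Gamma'$ if and only if $\Gamma'\subseteq\Gamma_R$.
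\item[(b)] Each of parts 1--4 fails over $\Gamma$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:sharp}. The process used for (b) equals $h^{1,1}$ up to a positive random time $T$, and gains one extra unit smoothly between $T$ and $2T$. The initial coefficients do not register this gain. Yet the probability that it has occurred by time $t$ is of order $\sqrt t$, so it outweighs the terms of order $t$ on which the indices are based.

\section{Conclusion\label{sec:conc}}

For regular returns, the short-term rankings of \citet{HS} are all read off one quadratic function, the limit of expected utility per unit of time. Computing this limit requires only a Gaussian approximation, Fatou's lemma, and the shape of the utility. Path continuity alone does not suffice, because it does not limit the probability of an early large move. Regularity is exactly the condition under which a return can be ranked by the three indices alongside the geometric Brownian returns.

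\appendix

\section{Proofs\label{app}}

\subsection{Proof of Claim \ref{claim:reg}\label{app:claim}}

\begin{enumerate}
\item We have $\E[\psi(g_t)]\le\E[g_t^2]=\operatorname{Var}[g_t]+O(t^2)$.

\item Write $g_t=\mu_0t+I_t+R_t$, where $I_t=\int_0^t\sigma_s\,dW_s$. Then $\E[I_t]=0$ and $\E|R_t|=o(t)$, which gives (R1). The It\^o isometry and the triangle inequality in $L^2$ give $\E[I_t^2]=\sigma_0^2t+o(t)$. Since $\psi$ is $2$-Lipschitz,
\[
\E[\psi(g_t)]\le\E[(\mu_0t+I_t)^2]+2\,\E|R_t|=\sigma_0^2t+o(t).
\]

\item We verify case 2. Let $k(x)=|\bar\mu(x)-\mu_0|+(\bar\sigma(x)-\sigma_0)^2$, a continuous function with $k(0)=0$. Fix $\varepsilon>0$ and let $\tau$ be the first time at which $|g|=\varepsilon$. The coefficients are bounded before $\tau$, so $\PP(\tau\le t)\le\varepsilon^{-2}\E[g_{t\wedge\tau}^2]=O(t)$. Let $V_x(t)$ be the expectation of $\int_0^tk(g_s)\,ds$ for the process started at $x$. By the strong Markov property, for $t\le1$,
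\[
\E\int_0^tk(g_s)\,ds\le t\max_{|x|\le\varepsilon}k(x)+\sum_x\PP(\tau\le t,\ g_\tau=x)\,V_x(t),
\]
where the sum is over those $x\in\{-\varepsilon,\varepsilon\}$ with $p_x:=\PP(\tau\le1,\ g_\tau=x)>0$. The same property gives $p_xV_x(1)\le\E\int_0^2k(g_s)\,ds<\infty$. Hence $V_x(t)\to0$ by dominated convergence, and the sum is $o(t)$. Divide by $t$, let $t\to0$, and then let $\varepsilon\to0$.\qed
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}\label{app:main}}

Let $Z$ be a standard normal variable, and let $\Rightarrow$ denote convergence in distribution. We use Fatou's lemma in the following standard form.

\begin{fact}\label{fact}
If $X_t\ge0$ and $X_t\Rightarrow X$, then $\liminf\E[X_t]\ge\E[X]$.
\end{fact}

\noindent Indeed, $\E[X_t]\ge\E[X_t\wedge n]\to\E[X\wedge n]$ for every $n$.

\paragraph{Step 1: $g_t/\sqrt t\Rightarrow\sigma_0Z$ for every $g\in\Gamma$.}
Let $\tau>0$ be the first time at which $|\sigma_s-\sigma_0|=1$, and let $N_t=\int_0^{t\wedge\tau}(\sigma_s-\sigma_0)\,dW_s$. By the It\^o isometry and bounded convergence,
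\[
\E[N_t^2]\le\int_0^t\E\big[(\sigma_s-\sigma_0)^2\wedge1\big]\,ds=o(t).
\]
For $t\le\tau$ we have $g_t-\sigma_0W_t=N_t+\int_0^t\mu_s\,ds$, and the last integral is $O(t)$ on each path. Thus $(g_t-\sigma_0W_t)/\sqrt t\to0$ in probability, while $W_t/\sqrt t$ is standard normal.

\paragraph{Step 2: the limit \eqref{eq:key}.}
Let $\alpha_t\to\alpha$ with $0\le\alpha_t\le A$. By \eqref{eq:norm}, $D$ is convex and nonnegative, $D(x)/x^2\to\rho/2$ as $x\to0$, and $D(x)\le x$ for $x\ge0$. So $D(Ax)/\psi(x)$ extends continuously to $[M,1]$ and is at most $A$ on $[1,\infty)$. Hence, for some constant $K$,
\[
0\le D(\alpha_tx)\le D(Ax)\le K\psi(x)\qquad\text{for all }x\ge M.
\]
The variables $X_t=D(\alpha_tg_t)/t$ and $Y_t=K\psi(g_t)/t-X_t$ are therefore nonnegative and integrable. Since $g_t\to0$, each is $g_t^2/t$ times a factor that tends to a constant. With $c=\rho\alpha^2\sigma_0^2/2$, Step 1 gives $X_t\Rightarrow cZ^2$ and $Y_t\Rightarrow(K\sigma_0^2-c)Z^2$. By Fact \ref{fact} and (R2),
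\[
c\le\liminf\E[X_t],\qquad K\sigma_0^2-c\le\liminf\E[Y_t]\le K\sigma_0^2-\limsup\E[X_t].
\]
That is,
\begin{equation}
\E[D(\alpha_tg_t)]/t\to\rho\alpha^2\sigma_0^2/2.\label{eq:gap}
\end{equation}
Since $u(x)=x-D(x)$, this and (R1) give \eqref{eq:key}.

\paragraph{Step 3: the decision functions.}
The parabola $F$ has its maximum at $\alpha^*=\mu_0/(\rho\sigma_0^2)$. Let $0<\varepsilon<\alpha^*$. For small $t$, the function $F_t$ is finite and strictly concave on $[0,\infty)$, and $F_t(\alpha^*)>F_t(\alpha^*\pm\varepsilon)$ by \eqref{eq:key}. So $F_t$ has a unique maximizer, which lies within $\varepsilon$ of $\alpha^*$. Thus $f_{CA}\to\alpha^*$. Since $u^{-1}(y)=y+o(y)$ as $y\to0$, applying \eqref{eq:key} with $\alpha_t=1$ and with $\alpha_t=f_{CA}$ gives
\[
\frac{f_{RP}}{t}=\frac{u^{-1}(tF_t(1))-\E[g_t]}{t}\to F(1)-\mu_0,\qquad
\frac{f_{CE}}{t}=\frac{u^{-1}(tF_t(f_{CA}))}{t}\to F(\alpha^*).
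\]
This proves \eqref{eq:limits}.

Finally, if two functions $p,q$, divided by the same power of $t$, have finite nonzero limits $p_0,q_0$, then $p\ll q$ if and only if $p_0<q_0$. The limits in \eqref{eq:limits} are
\[
-\frac{\rho\,(Q^l_{SD})^2}{2},\qquad\frac{1}{\rho\,Q^l_{VM}},\qquad\frac{1}{2\rho\,(Q^l_{IS})^2}.
\]
Each is nonzero and strictly decreasing both in its index and in $\rho$. Parts 1--4 follow.\qed

\subsection{Proof of Theorem \ref{thm:sharp}\label{app:sharp}}

\paragraph{Part (a).}
One direction is Theorem \ref{thm:main}. For the other, suppose that parts 1--3 hold over $\Gamma'$, and let $g\in\Gamma'$. Take $u(x)=1-e^{-x}$, so that $\rho=1$. If $0<b<\sigma_0<b'$, each index of $g$ lies strictly between those of $h^{\mu_0,b}$ and $h^{\mu_0,b'}$. For small $t$, the same is then true of $f_{RP}$, $f_{CA}$, and $f_{CE}$. Applying \eqref{eq:limits} to these two regular returns and letting $b,b'\to\sigma_0$, we find that \eqref{eq:limits} holds for $g$ as well.

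Let $m_t=\E[g_t]$. For small $t$ we have $0<u(f_{CE})\le f_{CA}\,m_t$, so $m_t>0$. Since $\alpha=1$ is a feasible allocation, $m_t+f_{RP}\le f_{CE}$. Hence $m_t=O(t)$, and
\[
\E[D(g_t)]=m_t-u(m_t+f_{RP})=-f_{RP}+O(t^2)=\sigma_0^2t/2+o(t).
\]
Here $D(x)=e^{-x}-1+x$ is at least $x^2/3$ for $x\le1$, by Taylor's theorem, and at least $x/3$ for $x\ge1$, by convexity. So $3D-\psi\ge0$. By Step 1 above, $(3D-\psi)(g_t)/t\Rightarrow\sigma_0^2Z^2/2$, and Fact \ref{fact} gives
\[
\sigma_0^2/2\le3\sigma_0^2/2-\limsup\E[\psi(g_t)]/t .
\]
This is (R2). The proof of \eqref{eq:gap} did not use (R1), so we may apply it with $\alpha_t=f_{CA}\to\alpha^*$:
\[
f_{CA}\,\frac{m_t}{t}=\frac{u(f_{CE})+\E[D(f_{CA}\,g_t)]}{t}\to F(\alpha^*)+\frac{(\alpha^*\sigma_0)^2}{2}=\alpha^*\mu_0 .
\]
As $\alpha^*>0$, this is (R1).

\paragraph{Part (b).}
For $n\ge1$, choose $c_n$ so that the event $B_n=\{W_{4^{-n}}>c_n\}$ has probability $2^{-n}$. Let $T=\inf\{4^{-n}:B_n\text{ occurs}\}$, with $\inf\emptyset=\infty$. By the Borel--Cantelli lemma, $T>0$ almost surely; on the exceptional null set, put $T=\infty$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and define
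\[
J_t=\chi(t/T),\qquad h=h^{1,1},\qquad g=h+J.
\]
Both $J_t$ and its time derivative are determined by the events $B_n$ with $4^{-n}<t$. The derivative is continuous and nonnegative, vanishes near zero, and has integral at most one. Hence $g\in\Gamma$, with $g\ge-1$ and $\mu_0=\sigma_0=1$. For $0<t\le1$,
\begin{equation}
\sqrt t/3\le\PP(J_t=1)\le\PP(J_t>0)\le2\sqrt t.\label{eq:J}
\end{equation}
The lower bound comes from the first $n$ with $4^{-n}\le t/2$, and the upper bound from summing $2^{-n}$ over all $n$ with $4^{-n}<t$.

Let $\phi$ be twice continuously differentiable, with $\phi(0)=0$ and $|\phi'|\le L$ on $[-1,\infty)$. On that interval $|\phi(x)-\phi'(0)x|$ is at most a constant times $x^2$. Since $\E[h_t]$ and $\E[h_t^2]$ are $O(t)$, so is $\E[\phi(h_t)]$. Moreover,
\[
|\phi(g_t)-\phi(J_t)-\phi(h_t)|\le2L\,|h_t|\,\mathbf 1_{\{J_t>0\}}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:J},
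\begin{equation}
\E[\phi(g_t)]=\E[\phi(J_t)]+O(t^{3/4}).\label{eq:phi}
\end{equation}
In particular, $\E[\phi(g_t)]=O(\sqrt t)$. If also $\phi\ge0$ on $[0,1]$ and $\phi(1)>0$, then $\E[\phi(g_t)]/t\to\infty$.

Fix an agent $u$. The preceding paragraph applies to all linear combinations of $x$ and the functions $u(\alpha x)$, $\alpha>0$. Since $u^{-1}(y)=y+O(y^2)$, we have $f_{RP}=-\E[D(g_t)]+O(t)$. As $D$ is increasing on $[0,1]$, \eqref{eq:J} and \eqref{eq:phi} give
\begin{equation}
D(1)/3+o(1)\le-f_{RP}/\sqrt t\le2D(1)+o(1),\label{eq:RP}
\end{equation}
where $0<D(1)<1$. The four parts now fail as follows.
\begin{enumerate}
\item By \eqref{eq:RP}, $f_{RP}/t\to-\infty$. So $g$ is eventually ranked below $h^{1,2}$, although $Q^l_{SD}(g)<Q^l_{SD}(h^{1,2})$.

\item For any $\alpha>0$, taking $\phi(x)=u(2\alpha x)-u(\alpha x)$ shows that $F_t(2\alpha)>F_t(\alpha)$ for small $t$, and so $f_{CA}\ge\alpha$ by concavity. Thus $f_{CA}\to\infty$, and $g$ is eventually ranked above $h^{2,1}$, although $Q^l_{VM}(g)>Q^l_{VM}(h^{2,1})$.

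\item Taking $\phi=u$ gives $f_{CE}/t\ge\E[u(g_t)]/t\to\infty$. Again $g$ is eventually ranked above $h^{2,1}$, although $Q^l_{IS}(g)>Q^l_{IS}(h^{2,1})$.

\item Choose $0<\varepsilon<D(1)/6$ and $\lambda>\rho(u)/\varepsilon$, and let $v(x)=(1-\varepsilon)x+\varepsilon(1-e^{-\lambda x})/\lambda$. Then $v$ is an agent with $\rho(v)=\varepsilon\lambda>\rho(u)$, and its gap at $1$ is $1-v(1)<\varepsilon$. Applying \eqref{eq:RP} to both agents shows that, for small $t$, the more risk-averse agent $v$ has the higher value of $f_{RP}$.\qed
\end{enumerate}

\end{document}
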